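# Stationary Points of Wasserstein-Robust Policy Optimization Are CLS-Complete with Eleven States and Two Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a first-order stationary point in finite-horizon Markov decision processes with rectangular Wasserstein ambiguity. Hafsi, Mekkaoui, Pham and Yan gave an ascent scheme that reaches a $\zeta$-stationary point in $O(\zeta^{-2})$ iterations. We show that no algorithm runs in time polynomial in $\log(1/\zeta)$ and the size of the model, unless CLS = FP. With $\zeta$ written in binary, the problem is CLS-complete on the state space $\{0,\dots,10\}$, for every fixed rational radius in $(0,1/2]$, and for a policy that tosses two biased coins. The hard models have time-dependent kernels, and rewards that depend on time and on the transition. In contrast, for policies that are polynomial in a fixed number of parameters, the problem is solvable in polynomial time if there is one parameter or the radius is zero. The hardness follows from a representation theorem: up to a positive factor, these eleven-state models reproduce the values and interior gradients of any efficiently computable function with Lipschitz gradient, to exponential accuracy. The same construction gives an unconditional lower bound for ascent methods and shows that robust policy evaluation is P-complete with eleven states.

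## 1. Introduction

A robust Markov decision process (MDP) evaluates a policy against the least favourable transition laws in a prescribed set. When this set is rectangular, a backward recursion computes the value of any policy (Iyengar, 2005; Nilim and El Ghaoui, 2005). Optimizing over a parametric class of policies is a different matter. The objective is nonsmooth and nonconcave, and gradient methods aim only at stationary points.

Hafsi et al. (2026, Section 3.5) address this problem for Wasserstein balls on a finite state space. They write the objective as a minimum of finitely many smooth functions, and their active-set scheme finds a $\zeta$-stationary point in $O(\zeta^{-2})$ iterations. One may hope for much more when the model is small. Without ambiguity, a fixed number of parameters and a polynomial parametrization allow a running time polynomial in $\log(1/\zeta)$. We show that a fixed positive radius, however small, destroys this property unless CLS = FP. Eleven states and two parameters suffice.

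**Related work.** Hardness results for optimizing robust policies have mostly concerned global optima and non-rectangular sets (Li, 2025; Kitamura et al., 2026). For $(s,a)$-rectangular sets, directly parametrized policies and a fully supported initial law, Kitamura et al. show that stationary points are globally optimal. Without ambiguity, globally optimizing a policy that ignores the state is NP-hard when the model and the number of parameters grow (Vlassis et al., 2012). With a fixed number of parameters, threshold problems are in P for parametric Markov chains (Hutschenreiter et al., 2017) and in NP for parametric MDPs (Junges et al., 2021).

The class CLS of Daskalakis and Papadimitriou (2011) captures gradient descent at high accuracy, and is hard under cryptographic assumptions (Hubáček and Yogev, 2017). Fearnley et al. (2023) proved that CLS = PPAD ∩ PLS, and that finding a KKT point of a circuit-defined function on the square is complete for it. We reduce from that problem. The closest earlier results are the CLS-hardness of KKT points of quadratic programs (Fearnley et al., 2024) and its refinement to Hessians with two negative eigenvalues (arXiv:2612.28880). Those constructions use signed coefficients and a number of variables that grows with the circuit. A Bellman recursion is monotone and cannot subtract, and ours carries only eleven numbers from one date to the next.

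Several of our tools are borrowed. The folding recursion of Section 3.2 is a monotone form of the dyadic approximation of the square (Yarotsky, 2017), in the spirit of Ben-Tal and Nemirovski (2001). Pardalos and Vavasis (1991) showed that a single nonconvex square can carry a combinatorial problem. Representing each bit together with its complement goes back to Goldschlager (1977). Storing many bits in one number is familiar from Siegelmann and Sontag (1995).

| Work | Ambiguity | States | Parameters | Result |
|---|---|---|---|---|
| Vlassis et al. (2012) | none | unbounded | unbounded | global optimum is NP-hard |
| Li (2025); Kitamura et al. (2026) | non-rectangular | unbounded | unbounded | global optimum is NP-hard |
| Hafsi et al. (2026) | rectangular Wasserstein | finite | any | stationary point in $O(\zeta^{-2})$ iterations |
| **This paper** | rectangular Wasserstein | 11 | 2 | stationary point is CLS-complete ($\zeta$ in binary) |

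**Our main contributions.** The lower bounds hold for the eleven-state *coin models* of Section 2.4, in which only the horizon, the nominal kernels and the rewards vary.

1. **Representation of smooth objectives.** Every efficiently computable function on the cube with Lipschitz gradient is approximately a positive multiple of the objective of a coin model. Away from the boundary, the approximation holds for the policy gradient under every nearly worst-case kernel. The model size is polynomial in the number of accurate bits (Theorem 3.8).

2. **Complexity of stationary points.** With the accuracy in binary, finding a stationary point is CLS-complete for every fixed number $d\ge2$ of parameters (Theorem 4.3). For polynomial policies and fixed $d$, it takes polynomial time if $d=1$ or the radius is zero (Proposition 4.2).

3. **An unconditional bound for ascent methods.** There are two-parameter coin models of size polynomial in $n$ on which every polygonal ascent path from the uniform policy needs $2^n-1$ segments to reach accuracy $2^{-\mathrm{poly}(n)}$ (Corollary 4.5).

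4. **Policy evaluation.** Evaluating a policy in a coin model is P-complete (Corollary 4.6). The reductions we know for MDPs and robust MDPs use a state for each gate of a circuit (Papadimitriou and Tsitsiklis, 1987; arXiv:2612.22698).

**Outline of the paper.** Section 2 defines the models and the search problem. Section 3 proves the representation theorem, and Section 4 derives the complexity results. Appendix A states the results that we cite. Appendix B proves three technical lemmas.

## 2. Problem formulation

### 2.1. Notations

- The number $d\ge1$ of parameters is fixed, and $\Theta=[0,1]^d$. This is a translate of a box of the form used by Hafsi et al.
- $|\cdot|$ is the Euclidean norm, and $\langle P,\phi\rangle=\sum_yP(y)\phi(y)$.
- FP is the class of search problems solvable in polynomial time. We call a search problem CLS-complete if it and a CLS-complete problem reduce to each other in polynomial time. Inputs are promised to satisfy the stated assumptions.

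### 2.2. Robust MDP setting

A model has finite sets $\mathcal X$ and $A$, a horizon $T$, an initial law $\mu_0$, nominal kernels $P_t^0(x,a)$, rewards $f(t,x,a,y)$ and $g(x)$, and policies $\pi_t^\theta(x,a)$. It also has a symmetric cost $c\ge0$ that vanishes exactly on the diagonal, and a budget $\varepsilon^q\ge0$.

The ball $\mathbb B_t(x,a)$ consists of the laws that can be coupled with $P_t^0(x,a)$ at expected cost at most $\varepsilon^q$. It is a polytope. For $c(x,y)=|x-y|^q$, it is the $q$-Wasserstein ball of radius $\varepsilon$. Starting from $V_T^\theta=g$, set

$$
G_t^\theta(x,a)=\min_{P\in\mathbb B_t(x,a)}\langle P,\,f(t,x,a,\cdot)+V_{t+1}^\theta\rangle,\qquad
V_t^\theta(x)=\sum_a\pi_t^\theta(x,a)\,G_t^\theta(x,a).
$$

The objective is $J(\theta)=\langle\mu_0,V_0^\theta\rangle$.

**Assumption 2.1.** The data are rational and listed explicitly for every date, and $|f|,|g|\le1$. Each $\pi_t^\theta(x,a)$ is a polynomial in $\theta$, given by its full list of coefficients and positive on $\Theta$. An integer $K\ge1$, given in unary, bounds $\sum_a|\partial_r\pi_t^\theta(x,a)|$ and $\sum_a|\partial_r^2\pi_t^\theta(x,a)|$ on $\Theta$ for all unit vectors $r$.

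### 2.3. Stationary points

The following definitions are those of Hafsi et al. A *selection* $\sigma$ chooses a vertex $\sigma(t,x,a)$ of each ball, and $J_\sigma(\theta)$ is the expected return of $\pi^\theta$ under these kernels. The *gaps* of $\sigma$ at $\theta$ are the nonnegative numbers

$$
\langle\sigma(t,x,a),\,f(t,x,a,\cdot)+V_{t+1}^\theta\rangle-G_t^\theta(x,a).
$$

Let $S_\zeta(\theta)$ be the set of selections whose gaps are all at most $\zeta$. Let $T_\zeta(\theta)$ be the set of $r\in[-1,1]^d$ such that $r_i\le0$ if $\theta_i\ge1-\zeta$, and $r_i\ge0$ if $\theta_i\le\zeta$.

**Definition 2.2.** A point $\theta\in\Theta$ is *$\zeta$-stationary* if for every $r\in T_\zeta(\theta)$ some $\sigma\in S_\zeta(\theta)$ satisfies $\langle\nabla J_\sigma(\theta),r\rangle\le\zeta$. The problem $\mathrm{Stationary}(d)$ asks for such a point, given a model satisfying Assumption 2.1 and a rational $\zeta>0$ in binary.

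**Lemma 2.3.** *Under Assumption 2.1, let $C=2(T+1)^3K^2$.*

*(i) $J=\min_\sigma J_\sigma$ and $S_0(\theta)\neq\emptyset$. If $\sigma\in S_\zeta(\theta)$, then $J_\sigma(\theta)\le J(\theta)+T\zeta$.*

*(ii) The functions $J$, $\nabla J_\sigma$ and the gaps are $C$-Lipschitz on $\Theta$. Hence $J-\frac C2|\cdot|^2$ is concave.*

*(iii) At a rational point, the value and a supergradient of this concave function can be computed in polynomial time.*

*Proof.* See Appendix B.1. Part (i) is due to Hafsi et al. ∎

### 2.4. Coin models

Fix $\mathcal X=\{0,\dots,10\}$, together with a rational cost and budget such that

$$
0<2\varepsilon^q\le c(x,y)\qquad\text{for all }x\neq y.\tag{2.1}
$$

This covers $c(x,y)=|x-y|^q$ with any integer $q\ge1$ and any rational $\varepsilon\in(0,1/2]$. In particular, it covers the state space, cost and smallest positive radius of the coin-toss experiment of Hafsi et al. It also covers total variation balls of rational radius in $(0,1/2]$.

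**Definition 2.4.** A *coin model* is a model satisfying Assumption 2.1 with these states, cost and budget, with initial state $1$, with $g=0$, and with $A=\{0,1\}^d$. At every date and state, its policy draws the bits of the action independently, with

$$
\mathbb P(a_i=1)=\frac{1+2\theta_i}{4}.
$$

One can take $K=d$. The centre of $\Theta$ is the uniform policy.

## 3. Representation of smooth objectives

### 3.1. Monotone programs

A *program* acts on at most nine real registers, initially zero, by a finite sequence of instructions with rational coefficients:

- **(L)** $u_j\leftarrow\alpha_0+\alpha_1\theta_i+\alpha_2\theta_i^2$;
- **(A)** $u_j\leftarrow wu_k+(1-w)u_l+\alpha_0$, with $w\in[0,1]$;
- **(M)** $u_j\leftarrow\min(u_k,u_l)$;
- **(S)** $u_j\leftarrow\lambda u_j$, with $\lambda>0$.

Its output $\Pi(\theta)$ is the final content of $u_1$. Its *gain* $\Gamma$ is the product of $\max(1,\lambda)$ over the instructions (S). Its *magnitude* is the sum of the absolute values of all the coefficients $\alpha$.

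An instruction (A) followed by (S) forms any nonzero nonnegative combination of two registers. Every instruction is nondecreasing in the registers. In the supremum norm, (S) is $\max(1,\lambda)$-Lipschitz and the other instructions are $1$-Lipschitz.

**Proposition 3.1.** *Given a program with gain $\Gamma$ and magnitude at most $M$, where $M\ge1$, and a rational $\eta\in(0,1)$, one can construct in polynomial time a coin model such that*

$$
\Big|J(\theta)-\frac{\Pi(\theta)}{15\,\Gamma M}\Big|\le\eta\qquad\text{for all }\theta\in\Theta.
$$

*Proof.* Put $B=3M$. We first allow rewards of absolute value up to $5B$, and rescale at the end.

*Step 1: three Bellman operations.* Suppose that $V=V_{t+1}^\theta$ satisfies $|V|\le B$. Write $H=f(t,x,a,\cdot)+V$. At each state $x$, independently of the other states, we can realize any of the following operations.

(a) $V_t^\theta(x)=\sum_a\pi^\theta(a)\,[R(a)+V(y(a))]$, for given maps $y$ and $R$ with $|R|\le B$.

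Take the nominal law $\delta_{y(a)}$. Give reward $R(a)$ at $y(a)$ and $R(a)+2B$ elsewhere. Then $y(a)$ minimizes $H$, so the nominal law is a worst case.

(b) $V_t^\theta(x)=wV(y)+(1-w)V(y')+\alpha$, with $w\in[0,1]$ and $|\alpha|\le B$.

By (a) and symmetry, we may assume $y\neq y'$ and $w\ge1/2$. Let $\beta=\varepsilon^q/c(y,y')$, which is at most $1/2$ by (2.1). Put nominal mass $w-\beta$ on $y$ and the rest on $y'$. With $\alpha'=\alpha-2B(1-w)$, give reward $\alpha'$ at $y$, $\alpha'+2B$ at $y'$, and $\alpha'+4B$ elsewhere. Then $H(y)\le H(y')\le H(y'')$ for every other state $y''$. Every law in the ball puts mass at most $w$ on $y$, and $w\delta_y+(1-w)\delta_{y'}$ lies in the ball. This law is therefore a worst case, and it has the stated value.

(c) $V_t^\theta(x)=(1-\beta)V(y)+\beta\min(V(y),V(y'))$, with $y\neq y'$ and $\beta=\varepsilon^q/c(y,y')$.

Take the nominal law $\delta_y$. Give reward $0$ at $y$ and $y'$, and $2B$ elsewhere. Only a move to $y'$ can lower the value, and the largest mass that can be moved there is $\beta$.

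*Step 2: simulation.* We execute the program along the dates $T-1,T-2,\dots,0$. State $0$ always has value $0$, and state $10$ is auxiliary. After $\tau$ instructions, state $j\in\{1,\dots,9\}$ represents $u_j/\Gamma_\tau$, where $\Gamma_\tau$ is the gain so far. States not mentioned below keep their values, by (a).

- An instruction (A) is one operation (b), with its constant divided by $\Gamma_\tau$.
- For (S) with $\lambda\le1$, average state $j$ with state $0$, with weight $\lambda$ on $j$. For $\lambda>1$, average every other register with state $0$, with weight $1/\lambda$ on that register.
- For (M), copy state $k$ to state $10$. Apply (c) $n$ times with $x=y=10$ and $y'=l$, and copy the result to $j$. The result lies between the two operands. It exceeds their minimum by at most $(1-\beta)^n$ times their distance.
- For (L), let $\xi(b)=2b-\frac12$, so that $\mathbb E\,\xi(a_i)=\theta_i$. Apply (a) with $y(a)=0$ and
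$$
R(a)=\big(\alpha_0+\alpha_1\xi(a_i)+\alpha_2\xi(b)\xi(a_i)\big)/\Gamma_\tau,
$$
using $b=0$ at state $j$ and $b=1$ at state $10$. Then apply (a) at state $j$ with $R=0$, going to $j$ if $a_i=0$ and to $10$ otherwise. State $j$ now has value $(\alpha_0+\alpha_1\theta_i+\alpha_2\theta_i^2)/\Gamma_\tau$.

By induction, after each instruction the values of states $1,\dots,9$ are bounded by the magnitude accumulated so far. All intermediate values are bounded by $9M/4\le B$, so Step 1 applies throughout.

The normalized instructions are $1$-Lipschitz, so the errors from (M) at most add up. For a program of length $\ell$, their total is at most $2M\ell(1-\beta_0)^n$, where $\beta_0=\varepsilon^q/\max c$ is a positive constant. Divide all rewards by $5B=15M$ and take $n=O(\log(2\ell/\eta))$. ∎

**Remark 3.2.** Only the gain and the magnitude reduce the scale of $J$. We can therefore spend many instructions (A) and (M) on accuracy without weakening the signal. This is what will allow us to control gradients as well as values.

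### 3.2. Distances to periodic sets

Two registers *store* a real number $\gamma$ on $[s,s']$ if they hold $(\gamma-s)^2$ and $(\gamma-s')^2$. One instruction (A) then gives the squared distance from $\gamma$ to any rational point of $[s,s']$, because

$$
\big(\gamma-(1-w)s-ws'\big)^2=(1-w)(\gamma-s)^2+w(\gamma-s')^2-w(1-w)(s'-s)^2.\tag{3.1}
$$

**Lemma 3.3 (Folding).** *Let $u,v$ store $\gamma\in\mathbb R$ on $[s,s']$, and let $\Delta_j=2^{-j}(s'-s)$. For $j=0,\dots,n-1$, perform*

$$
(u,v)\leftarrow\Big(\min(u,v),\ \frac{u+v}2-\frac{\Delta_j^2}4\Big).
$$

*Then $u$ and $v$ are the squared distances from $\gamma$ to the points $s+i\Delta_n$, $0\le i\le2^n$, with $i$ even and with $i$ odd, respectively.*

*Proof.* The case $n=0$ is the hypothesis. The even points of level $n+1$ are all the points of level $n$, which gives the update of $u$. For $v$, take two consecutive points of level $n$ that enclose $\gamma$, or the first or last pair if $\gamma\notin[s,s']$. Each is a nearest point to $\gamma$ in its parity class, and their midpoint is a nearest odd point of level $n+1$. Apply (3.1) with $w=1/2$. ∎

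Let $p\le2$ be an integer power of two, and let $o$ and $\ell\in(0,p/2]$ be rational. For an integer $m\ge0$, define

$$
E=[o-\ell,o+\ell]+p\mathbb Z,\qquad E_m=\{o+i2^{-m}\ell:\ i\in\mathbb Z,\ |i|\le2^m\}+p\mathbb Z.
$$

Thus $E_m\subset E$, and every point of $E$ is within $2^{-m}$ of $E_m$.

**Lemma 3.4.** *Let $\gamma\in[0,1]$ be a coordinate of $\theta$, or a number stored in two registers on a subinterval of $[-3,4]$ containing $[-2,4]$. Using three scratch registers, a sequence of $O(m+\log(4/p))$ instructions computes $\operatorname{dist}(\gamma,E_m)^2$. Its gain is $1$, and its magnitude is bounded by an absolute constant.*

*Proof.* Choose $s\in(o+p\mathbb Z)\cap(-2,0]$. By (L) or (3.1), store $\gamma$ on $[s,s+4]$, an interval that contains $[0,1]$. Fold until the spacing is $p/2$. With $\gamma'=\operatorname{dist}(\gamma,o+p\mathbb Z)$, the two registers now hold $\gamma'^2$ and $(\gamma'-p/2)^2$. So they store $\gamma'$ on $[0,p/2]$.

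Use (3.1) to store $\gamma'$ on $[0,\ell]$. Fold $m$ more times, and take the minimum of the two registers. The result is the squared distance from $\gamma'$ to $\{i2^{-m}\ell:0\le i\le2^m\}$. It equals $\operatorname{dist}(\gamma,E_m)^2$, since $E_m$ is symmetric about every point of $o+\frac p2\mathbb Z$.

The third register is a temporary for the folds. No instruction (S) is used, and the folding constants form two geometric series. ∎

### 3.3. Boolean circuits in bounded memory

The *literals* of a bit $b$ are $b$ and $1-b$.

**Lemma 3.5.** *Consider a circuit of NAND gates with wires $b_1,\dots,b_W$ in topological order, inputs first. Suppose that each input literal is returned by a subroutine that changes only three scratch registers. One can construct in polynomial time a program that calls these subroutines and uses four further registers, with the following property. After it has run, any literal of any wire can be placed in a scratch register by polynomially many instructions that change only scratch registers.*

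*Proof.* After $k$ wires have been processed, two registers $X,Y$ store

$$
\gamma=\sum_{i\le k}2^{-i}b_i\qquad\text{on}\quad[s_k,4],\qquad s_k=-2-2^{-k}.
$$

Initially $X=9$ and $Y=16$.

*Reading a wire.* Let $i\le k$, $e\in\{0,1\}$ and $\tau=2^{-W-1}$. Apply Lemma 3.4 with

$$
E=[e2^{-i}-\tau,\ (e+1)2^{-i}-\tau]+2^{1-i}\mathbb Z,\qquad m=W-i.
$$

Then $E_m=E\cap\tau\mathbb Z$. Since $\gamma\in2\tau\mathbb Z$, it belongs to $E$ exactly when $b_i=e$. Hence

$$
\min\big(1,\ \tau^{-2}\operatorname{dist}(\gamma,E_m)^2\big)=\mathbf 1\{b_i\neq e\}.
$$

*Computing the next wire.* We place $b=b_{k+1}$ and $\bar b=1-b$ in the other two registers. For an input, call the subroutines. For the NAND of wires $i$ and $j$, read their literals and use

$$
b=\min\big(1,(1-b_i)+(1-b_j)\big),\qquad \bar b=\min(b_i,b_j).
$$

*Appending it.* Let $\omega=2^{-k-1}$, so that $s_{k+1}=s_k+\omega$. Using (3.1) and the scratch registers, perform the simultaneous update

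$$
\begin{aligned}
X&\leftarrow\min\big((\gamma-s_{k+1})^2+16b,\ \ X+16\bar b\big),\\
Y&\leftarrow\min\big(Y+16b,\ \ (\gamma-4+\omega)^2+16\bar b\big).
\end{aligned}
$$

All four squares involved lie in $[0,16]$. Each minimum therefore equals its first term if $b=0$, and its second term if $b=1$. In both cases the new values are $(\gamma+\omega b-s_{k+1})^2$ and $(\gamma+\omega b-4)^2$, as required. ∎

### 3.4. The representation theorem

We call $F\in C^1(\Theta)$ *computable with constant $L$*, where $L\ge1$ is an integer, if two conditions hold.

- We have $|F|\le L$ and $|\nabla F|\le L$, and $\nabla F$ is $L$-Lipschitz.
- From a description of $F$, a fixed algorithm evaluates $F$ and $\nabla F$ at any dyadic point, to any requested number of bits, in polynomial time.

Let $h=2^{-n}$ with $n\ge1$, and let $\mathcal G=h\mathbb Z^d\cap\Theta$. For $k\in\mathcal G$, let $F_k$ and $D_k$ be computed dyadic approximations of $F(k)$ and $\nabla F(k)$, with errors at most $h^2$ and $h$. With $\Lambda=(2d+14)L$, define

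$$
\Phi_k(\theta)=F_k+\langle D_k,\theta-k\rangle+\Lambda|\theta-k|^2,\qquad\Phi=\min_{k\in\mathcal G}\Phi_k.
$$

**Lemma 3.6.** *Every $k$ that attains the minimum at $\theta\in\Theta$ satisfies $\|\theta-k\|_\infty\le3h/4$. The function $\Phi-F$ is bounded by $3d\Lambda h$ and is $3d\Lambda h$-Lipschitz on $\Theta$.*

*Proof.* See Appendix B.2. ∎

**Proposition 3.7.** *For every integer $m\ge0$ there is a program $\Pi_m$ such that*

$$
\Phi\le\Pi_m\le\Phi+16h^{-2}\,\Gamma\,4^{-m}\quad\text{on }\Theta.
$$

*It can be constructed in time polynomial in $m$, $n$, $\log L$ and the length of the description of $F$. Its gain $\Gamma$ and a bound $M\ge1$ on its magnitude do not depend on $m$, and can be computed in time polynomial in the other three quantities.*

*Proof.* For $e\in\{0,1\}^d$, let $\mathcal G_e$ consist of the grid points with $k_i=(2j_i+e_i)h$ for integers $j_i$. Encode such a point by the $n$ bits of each $j_i$. Fix $e$.

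*Step 1: evaluation from exact literals.* Expand

$$
\Phi_k(\theta)=\Lambda|\theta|^2+c_0(k)+\sum_{i=1}^dc_i(k)\theta_i.
$$

Let $Q$ be a power of two bounding all the $|c_i(k)|$. A Boolean circuit of polynomial size computes, from the code of $k$, bits $o_{ij}$ such that $c_i(k)+Q=\sum_j2^jo_{ij}$. Here $j$ ranges over polynomially many integers.

Apply Lemma 3.5 to this circuit. In an eighth register, accumulate the terms $2^jo_{0j}$ and $2^j\min(o_{ij},\theta_i)$ for $i\ge1$. Then add $-Q$ and the terms $\Lambda\theta_i^2-Q\theta_i$. Since $\min(o,\theta_i)=o\theta_i$ for a bit $o$, the result is $\Phi_k(\theta)$ whenever the subroutines return the literals of $k$.

Regard the values returned by these subroutines as free inputs. The result is nondecreasing in them. It changes by at most the gain times their largest change.

*Step 2: literals from $\theta$.* Fix a coordinate $i$, a position $r\in\{0,\dots,n-1\}$ and a bit $b$. The points $(2j+e_i)h$ with $j\in\mathbb Z$ and $\lfloor j/2^r\rfloor\equiv b\pmod2$ form runs of $2^r$ consecutive points. Take the convex hull of each run and enlarge it by $3h/4$ on both sides. The union is a set $E$ as in Section 3.2, with $p=2^{r+2}h\le2$ and $\ell=(2^r-\frac14)h$.

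For the literal "bit $r$ of $j_i$ differs from $b$", the subroutine returns

$$
\min\big(1,\ 16h^{-2}\operatorname{dist}(\theta_i,E_m)^2\big),
$$

computed by Lemma 3.4. Let $U_e(\theta)$ be the result of Step 1 with these subroutines.

*Step 3: the errors have one sign.* Let $k\in\mathcal G_e$ satisfy $\|\theta-k\|_\infty\le h$. Such a point always exists. If the literal above equals $1$ for $k$, then $k_i$ is at distance at least $2h$ from the hull of every run. Thus $\operatorname{dist}(\theta_i,E)\ge h/4$, and the subroutine returns $1$. If the literal equals $0$, the subroutine returns a nonnegative number. Monotonicity gives

$$
U_e(\theta)\ge\Phi_k(\theta)\ge\Phi(\theta).
$$

Suppose moreover that $\|\theta-k\|_\infty\le3h/4$. If the literal equals $0$, then $\theta_i\in E$, and the subroutine returns at most $16h^{-2}4^{-m}$. Hence

$$
U_e(\theta)\le\Phi_k(\theta)+16h^{-2}\,\Gamma\,4^{-m}.
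$$

Compute $\Pi_m=\min_eU_e$ in the ninth register, which we take as the output. The lower bound follows. For the upper bound, take a minimizing $k$ and the class $e$ that contains it, and apply Lemma 3.6.

Finally, $m$ enters only through the calls to Lemma 3.4 in Step 2. These have gain $1$ and bounded magnitude. ∎

**Theorem 3.8.** *Let $F$ be computable with constant $L$, and let $\delta\in(0,1/2)$ be rational. In time polynomial in the lengths of $L$, $\delta$ and the description of $F$, one can construct a coin model and rationals $\kappa\in(0,1]$ and $\zeta\in(0,\kappa\delta)$ with the following properties. For all $\theta\in\Theta$, all $\sigma\in S_\zeta(\theta)$ and all $i$,*

$$
|J(\theta)-\kappa F(\theta)|\le\kappa\delta,\tag{3.2}
$$

$$
\begin{aligned}
\partial_iJ_\sigma(\theta)&\ge\kappa\big(\partial_iF(\theta)-\delta\big)&&\text{if }\theta_i\le1-\delta,\\
\partial_iJ_\sigma(\theta)&\le\kappa\big(\partial_iF(\theta)+\delta\big)&&\text{if }\theta_i\ge\delta.
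\end{aligned}\tag{3.3}
$$

*Proof.* Choose the least $n\ge1$ with $3d\Lambda h\le\delta/2$. Take $\Gamma$ and $M$ from Proposition 3.7, and put $\kappa=1/(15\Gamma M)$.

For an integer $s\ge1$, let $\rho=2^{-s}$ and $\zeta=\rho^2$. Choose the least $m$ with $16h^{-2}4^{-m}\le\zeta/2$, and apply Proposition 3.1 to $\Pi_m$ with $\eta=\zeta/2$. The resulting coin model satisfies

$$
|J-\kappa\Phi|\le\rho^2\quad\text{on }\Theta.
$$

Its horizon $T$, and the constant $C$ of Lemma 2.3, are polynomial in $s$ and the input length. The number $\kappa$ does not depend on $s$. So the first $s$ with

$$
(C+T+2+L)\,\rho\le\kappa\delta/2\tag{3.4}
$$

is polynomially bounded. We fix this $s$. Then $\zeta\le\rho\le\kappa\delta/2$, and (3.2) follows from Lemma 3.6.

Let $\theta_i\le1-\delta$, and let $\theta'\in\Theta$ be obtained by adding $\rho$ to $\theta_i$. For $\sigma\in S_\zeta(\theta)$, Lemmas 2.3 and 3.6 give

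$$
\begin{aligned}
\rho\,\partial_iJ_\sigma(\theta)+C\rho^2
&\ge J_\sigma(\theta')-J_\sigma(\theta)\\
&\ge J(\theta')-J(\theta)-T\rho^2\\
&\ge\kappa\big(\Phi(\theta')-\Phi(\theta)\big)-(T+2)\rho^2\\
&\ge\kappa\rho\big(\partial_iF(\theta)-L\rho-\delta/2\big)-(T+2)\rho^2.
\end{aligned}
$$

Divide by $\rho$ and use (3.4) to obtain the first line of (3.3). Subtracting $\rho$ from $\theta_i$ gives the second line in the same way. ∎

Testing Definition 2.2 on coordinate directions, and using $\zeta<\kappa\delta\le\delta$, we find that every $\zeta$-stationary point of this model satisfies

$$
\partial_iF(\theta)\le2\delta\ \ \text{if }\theta_i\le1-\delta,\qquad
\partial_iF(\theta)\ge-2\delta\ \ \text{if }\theta_i\ge\delta.\tag{3.5}
$$

## 4. Complexity of robust policy optimization

### 4.1. Upper bounds

As is usual for weakly concave functions (Davis and Drusvyatskiy, 2019), we work with the proximal map

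$$
\operatorname{prox}(\theta)=\operatorname*{argmax}_{\theta'\in\Theta}\big\{J(\theta')-C|\theta'-\theta|^2\big\}.
$$

**Lemma 4.1.** *Under Assumption 2.1, the map $\operatorname{prox}$ is $2$-Lipschitz and can be computed to any requested number of bits in polynomial time. It satisfies*

$$
J(\operatorname{prox}\theta)\ge J(\theta)+C|\operatorname{prox}\theta-\theta|^2.
$$

*If $|\operatorname{prox}\theta-\theta|\le\varrho:=\zeta/(3Cd)$, then $\theta$ is $\zeta$-stationary.*

*Proof.* See Appendix B.3. ∎

**Proposition 4.2.** *For every fixed $d$, $\mathrm{Stationary}(d)$ reduces in polynomial time to a problem in CLS. It is solvable in polynomial time if $d=1$, and also if $\varepsilon=0$.*

*Proof.* We may assume $\zeta\le1$. By Lemma 4.1, it suffices to find a point that $\operatorname{prox}$ moves by at most $\varrho$. This task lies in PPAD by Theorem A.2(iii).

For PLS, use a dyadic grid whose mesh $\mu$ is the largest power of two below $\varrho^2/(4d)$. The successor of a grid point $\theta$ is a computed grid point within $d\mu$ of $\operatorname{prox}\theta$. The potential is $J$, rounded down to a multiple of $C\varrho^2/4$. If $|\operatorname{prox}\theta-\theta|>\varrho$, passing to the successor increases $J$ by at least $C\varrho^2-Cd\mu\ge\frac34C\varrho^2$, so the potential increases. Every local optimum is therefore $\zeta$-stationary. The first claim follows from CLS = PPAD ∩ PLS.

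If $d=1$, the function $\operatorname{prox}\theta-\theta$ is $3$-Lipschitz, nonnegative at $0$ and nonpositive at $1$. Bisect, evaluating it to within $\varrho/4$. At each midpoint we either certify that its absolute value is at most $\varrho$ or determine its sign. After $O(\log(1/\varrho))$ steps, the remaining interval contains a zero and has length at most $\varrho/3$.

If $\varepsilon=0$, then $J$ is a polynomial in $d$ variables, and the backward recursion computes its coefficients in polynomial time. By Theorem A.2(ii), bisection on the value and then on the coordinates finds a rational $\theta$ with $J(\theta)\ge\max_\Theta J-C\varrho^2$. Lemma 4.1 then gives $|\operatorname{prox}\theta-\theta|\le\varrho$. ∎

### 4.2. CLS-completeness

**Theorem 4.3.** *For every fixed $d\ge2$, $\mathrm{Stationary}(d)$ is CLS-complete. It remains so on coin models, for every fixed cost and budget satisfying (2.1).*

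*Proof.* By Proposition 4.2, only hardness remains. Take an instance $(F,L,\epsilon)$ of Theorem A.1 with $\epsilon\le1$. Subtract $F(0)$ and enlarge $L$ by a constant factor, so that $F$ is computable with constant $L$. Regard $F$ as a function of the first two of $d$ coordinates, and apply Theorem 3.8 with $\delta=\epsilon/(8L)$.

Let $\theta$ be a $\zeta$-stationary point of the resulting model. In its first two coordinates, replace entries below $\delta$ by $0$ and entries above $1-\delta$ by $1$. Call the result $\hat\theta$.

If $\hat\theta_i<1$, then $\theta_i\le1-\delta$, so (3.5) gives

$$
\partial_iF(\hat\theta)\le2\delta+\sqrt2L\delta\le\epsilon/2.
$$

Likewise, $\partial_iF(\hat\theta)\ge-\epsilon/2$ if $\hat\theta_i>0$. Thus $\hat\theta$ solves the instance. ∎

**Remark 4.4.** The hardness also holds for the softmax parametrization $\pi(a)\propto e^{\langle\vartheta,a\rangle}$ on $[-\log3,\log3]^d$. It describes the same policies, through a coordinatewise change of variables with $d\theta_i/d\vartheta_i\in[3/8,1/2]$. A $\zeta/3$-stationary point for this parametrization therefore satisfies (3.5). The spare factor of two in the proof absorbs the rounding of $\theta$.

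### 4.3. An unconditional bound for ascent methods

**Corollary 4.5.** *For every $n\ge1$ there are a coin model with $d=2$ and an accuracy $\zeta$, both of length polynomial in $n$, with the following property. Every polygonal path in $\Theta$ from $\theta^0=(\frac12,\frac12)$ to a $\zeta$-stationary point, along which $J\ge J(\theta^0)$, has at least $2^n-1$ segments.*

*Proof.* We use a winding ridge, as in Nesterov's Chebyshev–Rosenbrock example. Apply Theorem 3.8 with $\delta=2^{-n-10}$ and $L=O(4^n)$ to

$$
F(\theta)=\frac{\theta_1}{64}-\big(\theta_2-\psi(\theta_1)\big)^2,\qquad\psi(x)=\frac12+\frac14\sin(2^{n+1}\pi x).
$$

Along the path, (3.2) gives $F\ge\frac1{128}-2\delta$. Hence $|\theta_2-\psi(\theta_1)|\le\frac18$ and $\theta_2\in[\frac18,\frac78]$.

At the endpoint, (3.5) with $i=2$ gives $|\theta_2-\psi(\theta_1)|\le\delta$. Since $|\psi'|\le2^{n-1}\pi$, we get

$$
\partial_1F\ge\frac1{64}-2^n\pi\delta>2\delta.
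$$

By (3.5) with $i=1$, the endpoint has $\theta_1>1-\delta$.

The first coordinate therefore passes through all $2^n$ extrema of $\psi$ in $(\frac12,1)$. At the times when it first reaches them, the second coordinate is alternately at least $\frac58$ and at most $\frac38$. That coordinate is monotone on each segment, so there are at least $2^n-1$ segments. ∎

The corollary places no restriction on directions or step lengths. It covers the scheme of Hafsi et al., whose ascent estimate also holds for every shorter step. It equally covers any variant whose line search follows the direction for as long as $J$ increases.

### 4.4. Policy evaluation

**Corollary 4.6.** *Given a coin model, a rational $\theta$ and a rational threshold, deciding whether $J(\theta)$ exceeds the threshold is P-complete under NC reductions.*

*Proof.* Membership in P is Lemma 2.3(iii). For hardness, we reduce from the circuit value problem (Ladner, 1975). Apply Lemma 3.5 with the input literals loaded as constants, and read the output wire $b$. Proposition 3.1, with $\kappa=1/(15\Gamma M)$ and $\eta=\kappa/3$, gives a coin model with $|J-\kappa b|\le\kappa/3$. Use the threshold $\kappa/2$.

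The instructions for each gate depend only on $W$ and the indices of its wires. The numbers $M$ and $\Gamma_\tau$ are iterated sums and products of rationals. Hence the reduction can be computed in NC. ∎

At radius zero, the same evaluation amounts to multiplying $T$ matrices of order $12$, which is in NC.

**Remark 4.7 (Scope).** The factor $\kappa$ and the accuracy $\zeta$ in our reductions are exponentially small. Small $\zeta$ is unavoidable, since the local search in Proposition 4.2 takes time polynomial in $1/\zeta$ and the size of the model. We do not determine the best exponent of $1/\zeta$, and we do not claim that eleven states is the minimum. The hard models use time-dependent data and rewards that depend on the next state, both of which the framework of Hafsi et al. allows.

## A. Some useful results

**Theorem A.1** (Fearnley et al., 2023, Theorems 4.1 and 6.1). *CLS = PPAD ∩ PLS, and the following promise problem is hard for this class. The input consists of rationals $\epsilon,L>0$ in binary, and well-behaved arithmetic circuits for a function $F\in C^1([0,1]^2)$ and its gradient, both $L$-Lipschitz. The task is to find $\theta\in[0,1]^2$ such that $\partial_iF(\theta)\le\epsilon$ whenever $\theta_i<1$, and $\partial_iF(\theta)\ge-\epsilon$ whenever $\theta_i>0$.*

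Well-behaved circuits can be evaluated exactly in polynomial time. We have written the problem as a maximization and in the supremum norm, which changes $\epsilon$ by a constant factor.

**Theorem A.2.** *Fix $d$.*

*(i) A concave function on $\Theta$ with a given Lipschitz bound, whose values and supergradients are computable in polynomial time, can be maximized to within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.*

*(ii) Feasibility of a system of polynomial inequalities in $d$ real variables, given by full lists of rational coefficients, is decidable in polynomial time.*

*(iii) Finding an approximate fixed point of a Lipschitz self-map of $\Theta$, computable to any requested number of bits in polynomial time, lies in PPAD. The accuracy and the Lipschitz constant are given in binary.*

*Proof.* Part (i) is the ellipsoid method (Grötschel et al., 1988). See Renegar (1992) for (ii) and Papadimitriou (1994) for (iii). ∎

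## B. Proofs of additional results

### B.1. Proof of Lemma 2.3

(i) Subtract the robust recursion from the linear recursion under $\sigma$. This shows that $J_\sigma(\theta)-J(\theta)$ is the expected sum of the $T$ gaps met along a trajectory. The gaps are nonnegative, and they all vanish if $\sigma$ selects minimizing vertices.

(ii) Write $J_\sigma$ as a sum over trajectories. The total reward is at most $T+1$ in absolute value, and each trajectory has $T$ policy factors. For a unit vector $r$, the product rule gives

$$
|\partial_rJ_\sigma|\le(T+1)TK,\qquad|\partial_r^2J_\sigma|\le(T+1)T^2K^2.
$$

The same bounds hold from any date, state or action, and for any fixed kernels. Thus $J$, $V_t^\theta(x)$ and $G_t^\theta(x,a)$ are minima of $(T+1)TK$-Lipschitz functions, and the gaps are $2(T+1)TK$-Lipschitz. Finally, $J-\frac C2|\cdot|^2$ is a minimum of concave functions.

(iii) Solve the transport linear programs backward in time, choosing basic optimal solutions. Their constraints do not involve the values, so these solutions have polynomial length. The product of all their denominators with those of the policy probabilities, the rewards and $\mu_0$ is a common denominator for all values. Hence all numbers have polynomial length.

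Let $\tilde J$ be the return under the kernels found. Then $\tilde J\ge J$, with equality at $\theta$, and $\tilde J-\frac C2|\cdot|^2$ is concave. So $\nabla\tilde J(\theta)-C\theta$ is a supergradient. It is computed by differentiating the linear recursion for $\tilde J$. ∎

### B.2. Proof of Lemma 3.6

Taylor's formula gives

$$
|F_k+\langle D_k,\theta-k\rangle-F(\theta)|\le L\big(2h^2+|\theta-k|^2\big).\tag{B.1}
$$

Let $k^*$ be a nearest grid point to $\theta$, so that $|\theta-k^*|^2\le dh^2/4$. If $\|\theta-k\|_\infty>3h/4$, a coordinatewise comparison gives $|\theta-k|^2\ge|\theta-k^*|^2+\frac5{16}h^2$. By (B.1),

$$
\Phi_k(\theta)-\Phi_{k^*}(\theta)\ge\tfrac5{16}(\Lambda-L)h^2-\tfrac d2Lh^2-4Lh^2=\Big(\frac d8+\frac1{16}\Big)Lh^2>0.
$$

This proves the first claim.

For a minimizing $k$ we thus have $|\theta-k|\le\sqrt d\,h$, and (B.1) gives the bound on $|\Phi-F|$. Moreover,

$$
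|\nabla\Phi_k(\theta)-\nabla F(\theta)|\le h+(L+2\Lambda)\sqrt d\,h\le3d\Lambda h.
$$

Every one-sided directional derivative of $\Phi-F$ is that of $\Phi_k-F$ for some minimizing $k$. The Lipschitz bound follows. ∎

### B.3. Proof of Lemma 4.1

The function $\chi=\frac12|\cdot|^2-J/C$ is convex on $\Theta$, and $\operatorname{prox}\theta$ minimizes $\chi+\frac12|\cdot-2\theta|^2$ there. Proximal maps of convex functions are nonexpansive, so $\operatorname{prox}$ is $2$-Lipschitz.

The objective defining $\operatorname{prox}\theta$ is $C$-strongly concave. Lemma 2.3(iii) and Theorem A.2(i) therefore approximate its maximizer in polynomial time. Comparing the maximizer with $\theta'=\theta$ gives the stated inequality.

Suppose that $\hat\theta=\operatorname{prox}\theta$ satisfies $|\hat\theta-\theta|\le\varrho$, and let $r\in T_\zeta(\theta)$. Since $\varrho\le\zeta$, we have $\hat\theta+sr\in\Theta$ for all small $s>0$. There are finitely many selections, so one selection $\sigma$ belongs to $S_0(\hat\theta+s_jr)$ along a sequence $s_j\downarrow0$. By continuity of the gaps, $\sigma\in S_0(\hat\theta)$. Thus $J_\sigma=J$ at all these points, and the optimality of $\hat\theta$ gives

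$$
J_\sigma(\hat\theta+s_jr)-J_\sigma(\hat\theta)\le C\big(|\hat\theta+s_jr-\theta|^2-|\hat\theta-\theta|^2\big).
$$

Dividing by $s_j$ and passing to the limit yields $\langle\nabla J_\sigma(\hat\theta),r\rangle\le2C\sqrt d\,\varrho$. By Lemma 2.3(ii),

$$
\langle\nabla J_\sigma(\theta),r\rangle\le3C\sqrt d\,\varrho\le\zeta,
$$

and the gaps of $\sigma$ at $\theta$ are at most $C\varrho\le\zeta$. Hence $\theta$ is $\zeta$-stationary. ∎

## References

- A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.
- C. Daskalakis and C. Papadimitriou (2011). Continuous local search. *SODA*.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- J. Fearnley, P. Goldberg, A. Hollender and R. Savani (2023). The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70.
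- J. Fearnley, P. Goldberg, A. Hollender and R. Savani (2024). The complexity of computing KKT solutions of quadratic programs. *STOC*.
- L. Goldschlager (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Y. Hafsi, S. Mekkaoui, H. Pham and K. Yan (2026). Policy gradient learning for distributionally robust Markov decision processes under Wasserstein ambiguity. arXiv:2606.27610.
- P. Hubáček and E. Yogev (2017). Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*.
- L. Hutschenreiter, C. Baier and J. Klein (2017). Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *GandALF*.
- G. Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- S. Junges, J.-P. Katoen, G. Pérez and T. Winkler (2021). The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119.
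- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu and C. Szepesvári (2026). Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.
- R. Ladner (1975). The circuit value problem is log space complete for P. *SIGACT News* 7.
- Y. Li (2025). Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.
- A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
- C. Papadimitriou (1994). On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.* 48.
- C. Papadimitriou and J. Tsitsiklis (1987). The complexity of Markov decision processes. *Math. Oper. Res.* 12.
- P. Pardalos and S. Vavasis (1991). Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1.
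- J. Renegar (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13.
- H. Siegelmann and E. Sontag (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.
- N. Vlassis, M. Littman and D. Barber (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory* 4.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- The complete computational complexity of discounted robust Markov decision processes (2026). arXiv:2612.22698.
- The computational landscape of constrained cubic regularization and quadratic programming (2026). arXiv:2612.28880.
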